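# Undecidability of Manipulating No-Regret Learners via Local Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who faces a no-regret learner in a repeated game can sometimes earn more than the Stackelberg value on average. We show that no algorithm can tell in which games this is possible. Against projected online gradient descent, the question is undecidable for rational bimatrix games of one fixed size. The same holds against every mean-based no-regret learner, including multiplicative weights, and it follows that the control problem of Deng, Schneider and Sivan (2019) cannot be solved exactly. Earlier lower bounds for strategizing against learners were complexity-theoretic and used games of growing size. Our proofs use *local controllability* to run a probabilistic automaton inside the learner's state, with payoffs that charge the optimizer linearly for each deviation from the intended trajectory. We complement this with a positive result: in locally controllable games, the optimal payoff against gradient descent is approached by closed trajectories, and it can be approximated efficiently when the learner has a fixed number of actions. As applications, we rule out finite descriptions of the outcomes these learners permit, as well as computable bounds on the complexity of a profitable manipulation.

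## 1 Introduction

An optimizer who repeatedly plays a nondegenerate game against a no-regret learner can secure the Stackelberg value on average. If the learner has no swap regret, the optimizer can do no better (Deng et al., 2019). The standard algorithms offer less protection. Multiplicative weights can be exploited in auctions (Braverman et al., 2018) and in small matrix games (Deng et al., 2019). Projected gradient descent resists manipulation in first-price auctions when suitably parameterized (Kumar et al., 2024), but it is manipulable in a $3\times3$ game (Fikioris et al., 2026).

This raises a basic question: *in which games can a standard learner be manipulated?* For mean-based learners, Deng et al. (2019) expressed the optimizer's task as a control problem and left its solution open. For gradient descent, progressively stronger regret inequalities have been found, but to our knowledge no exact criterion is known. We show that in both cases no computable criterion exists.

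Our starting point is an idea of Brown, Papadimitriou and Roughgarden (2024). If an agent's state can be moved a little in every direction, then an algorithm with small steps can be executed inside that state, and errors relative to its ideal trajectory cost an amount linear in their total size. They execute an online convex optimization algorithm in this way. Their application to games concerns an optimizer whose payoff is nearly independent of its own action, and they do not study manipulability.

We execute a probabilistic automaton instead, letting the optimizer choose the input word. The main difficulty is that the optimizer is free to misbehave. It can feed different letters to different parts of the probability mass, abandon a step halfway, or push the learner against the boundary of the simplex. We construct bilinear payoffs under which no such deviation is profitable, however long the word is. Our results are as follows.

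- **The value against gradient descent.** In a locally controllable game, the optimal average payoff converges and is approached by repeating a closed trajectory. It can be approximated in polynomial time when the learner has a fixed number of actions (Theorem 1).
- **Undecidability for gradient descent.** Whether this value exceeds the Stackelberg value is undecidable, even for locally controllable $553\times230$ games (Theorem 2).
- **Undecidability for mean-based learners.** One family of $516\times238$ games gives the same conclusion for all mean-based no-regret learners at once (Theorem 3).

Section 4 applies these results to the control problem, to asymptotic menus, and to hardness of approximation.

The undecidability results concern exact comparison with the Stackelberg value. The advantage in our manipulable games is linear in the horizon, but its coefficient can be extremely small. For gradient descent in locally controllable games, Theorem 1 shows that this is unavoidable. We do not address additive approximation against mean-based learners.

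### 1.1 Related Work

**Strategizing against learners.** Braverman et al. (2018) introduced mean-based learners. Deng et al. (2019) and Mansour et al. (2022) connected manipulability with swap regret, and Arunachaleswaran et al. (2024) described a learner by the *menu* of outcomes it permits. The closest results to ours are the NP-hardness theorems for optimizing against fictitious play (Assos et al., 2024) and multiplicative weights (Assos et al., 2025); see also Su and Vlatakis-Gkaragkounis (2026). Those NP-hardness theorems concern a given finite horizon and games of growing size. They are consistent with an exact asymptotic criterion for each fixed size, which we rule out.

**Guarantees for gradient descent.** Gradient descent satisfies more than the external regret inequalities. Examples include the semicoarse constraints of Ahunbay and Bichler (2025), the proximal regret bounds of Cai et al. (2025), and the cubic potentials of Ahunbay et al. (2026). We also certify non-manipulability with a potential. Ours is a supremum of infinitely many quadratic functions.

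**Control and undecidability.** Our steering lemma adapts that of Brown et al. (2024). Zhang et al. (2026) characterize controllability for a continuous-time regularized learner. Reductions from probabilistic automata are established tools for matrix products (Blondel and Tsitsiklis, 2000) and unobservable Markov decision processes (Madani et al., 2003). In those models the controller must apply one matrix to the whole state, whereas we have to enforce this through incentives. Andrade et al. (2023) and Hirota (2026) prove noncomputability results for continuous-time replicator dynamics, which involve no optimizer.

## 2 Model and Preliminaries

A game is a pair $A,B\in\mathbb Q^{m\times n}$. In round $t\le T$, the optimizer plays $x_t\in\Delta(m)$ and the learner plays $y_t\in\Delta(n)$. They receive $x_t^\top Ay_t$ and $x_t^\top By_t$ respectively, and the learner observes $u_t=B^\top x_t$. The mixed strategy $y_t$ is a deterministic function of $T$ and $u_1,\dots,u_{t-1}$. Define

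$$V_T=\sup_{x_1,\dots,x_T}\sum_{t=1}^Tx_t^\top Ay_t,\qquad \mathrm{Stack}=\max\Big\{(A^\top x)_j:\ x\in\Delta(m),\ j\in\arg\max_k(B^\top x)_k\Big\}.$$

The learner is **manipulable** in $(A,B)$ if $\limsup_T V_T/T>\mathrm{Stack}$. The Stackelberg value is rational and can be computed with $n$ linear programs.

We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for projection onto $\Delta(n)$, $\mathbf 1_k$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. Constants in $O(\cdot)$ do not depend on $T$ or on step sizes.

**Definition 1 (Gradient Descent).** Starting from any $y_1$, the learner plays $y_{t+1}=\Pi(y_t+\eta_tu_t)$. The step sizes $\eta_1\ge\dots\ge\eta_T>0$ may depend on $T$, and satisfy

$$\kappa_T:=\frac1{\eta_T}+\sum_{t=1}^T\eta_t=o(T).$$

Both $\eta_t=t^{-1/2}$ and $\eta_t=T^{-1/2}$ give $\kappa_T=O(\sqrt T)$.

**Definition 2 (Mean-Based No-Regret Learner).** Let $U_t=\sum_{s\le t}u_s$ be the vector of *scores*. We require some $\gamma=\gamma(T)>0$, tending to $0$, such that for all payoff vectors in $[-1,1]^n$ and all $t\le T$:

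- **(MB)** if $U_{t-1}(k)<\max_jU_{t-1}(j)-\gamma T$, then $y_t(k)\le\gamma$;
- **(NR)** $\max_jU_t(j)\le\sum_{s\le t}\langle u_s,y_s\rangle+\gamma T$.

With their usual tunings, this class includes multiplicative weights, follow-the-regularized-leader with a bounded strongly convex regularizer, and the action distribution of follow-the-perturbed-leader. The algorithm of Definition 1 is not mean-based.

### 2.1 Locally Controllable Games

Adding a multiple of $\mathbf 1$ to a row of $B$ does not affect gradient descent. We *center* a row by subtracting its mean from every entry.

**Definition 3 (Local Controllability).** For $\rho\in(0,1]$, a game is $\rho$-locally controllable if the convex hull of the centered rows of $B$ contains $\{v\in\mathbf 1^\perp:\|v\|\le\rho\}$.

**Proposition 1 (after Brown et al., 2024).** *In such a game, the optimizer can move gradient descent from any point of $\Delta(n)$ to any other, along the segment joining them, in at most $\lceil\sqrt2/(\rho\eta_T)\rceil$ rounds.*

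*Proof.* Choose the centered payoff vector to point at the target, with length $\rho$, shortening it in the last round. The segment lies in $\Delta(n)$ and has length at most $\sqrt2$. ∎

### 2.2 Probabilistic Automata

An *automaton* with $d$ states consists of rational row-stochastic matrices $P_0,P_1$, a rational row vector $\alpha\in\Delta(d)$, and a rational column vector $\beta\in[-1,1]^d$. A word $w\in\{0,1\}^*$ has value

$$\mathrm{val}(w)=\alpha P_{w_1}\cdots P_{w_{|w|}}\beta .$$

The automaton is *nonempty* if some word has positive value, and *empty* otherwise. We use the following published result.

**Proposition 2 (Blondel and Canterini, 2003).** *Emptiness is undecidable for automata with $d=46$ states.*

In the usual formulation, one asks whether some word is accepted with probability strictly above a rational threshold $\lambda\in[0,1]$. To recover ours, let $\beta$ be the indicator vector of the accepting states minus $\lambda\mathbf 1$.

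## 3 Strategizing in Locally Controllable Games

We first approximate the optimal payoff against gradient descent (Section 3.1). We then show that it cannot be compared exactly with the Stackelberg value (Section 3.2), and prove the corresponding result for mean-based learners (Section 3.3).

### 3.1 Near-Optimal Play via Closed Trajectories

In this subsection the step size is a constant $\eta=\eta(T)$. A *$(k,\theta)$-plan* consists of a point $z_0\in\Delta(n)$ and strategies $\bar x_1,\dots,\bar x_k$. Its states are $z_j=\Pi(z_{j-1}+\theta B^\top\bar x_j)$, and its value is $\frac1k\sum_j\bar x_j^\top Az_{j-1}$. Let $F(k,\theta)$ be the largest value of a plan. Local controllability turns any plan into a closed trajectory.

> **Algorithm 1: NestedPlan.** Repeat until round $T$:
> 1. Steer the learner to $z_0$ using Proposition 1.
> 2. For $j=1,\dots,k$, play $\bar x_j$ for $\lfloor\theta/\eta\rfloor$ rounds.

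**Theorem 1 (The Value against Gradient Descent).** *Suppose the game is $\rho$-locally controllable and the rows of $A$ and $B$ have norm at most $L$, where $L\ge1$. Then $V=\lim_TV_T/T$ exists and is independent of $y_1$ and $\eta(\cdot)$. For every $k\ge1$,*

$$|V-F(k,k^{-3/4})|\le\epsilon_k:=3(L^2+L/\rho)k^{-1/4},$$

*and NestedPlan with an optimal $(k,k^{-3/4})$-plan earns at least $(V-2\epsilon_k)T-o(T)$. For $\epsilon\in(0,1)$, one can compute $V$ to within $\epsilon$ in time $(nL/(\rho\epsilon))^{O(n)}$ times a polynomial in the input length.*

The proof is in Appendix A.

### 3.2 Nesting an Automaton in Gradient Descent

Fix an automaton. The learner has $n=5d$ actions, arranged in five *banks* $h,r,0,1,*$. Each bank is a copy of the automaton's state set. The banks form a directed graph with seven edges:

$$r\to h,\qquad h\to\sigma,\qquad \sigma\to r\qquad(\sigma\in\{0,1,*\}).$$

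Each edge $e$ carries a stochastic matrix $P_e$ and a reward vector $c_e$.

- The edges $0\to r$ and $1\to r$ carry $P_0$ and $P_1$, with zero reward.
- The *reset edge* $*\to r$ carries the matrix whose rows all equal $\alpha$, with reward $\beta$.
- The other edges carry the identity, with zero reward.

For $z\in\mathbb R^{5d}$, let $z_b$ be its block in bank $b$, and let $\mathrm{mass}_b(z)$ be the sum of that block. Let $\mathrm{out}_e(z)$ be the total mass of the banks that are not endpoints of $e$. For $e=(b\to b')$ and $i\in[d]$, let $v_{e,i}$ equal $-\mathbf 1_i$ in bank $b$, equal $P_e(i,\cdot)$ in bank $b'$, and vanish elsewhere.

The optimizer has the following $12d+1$ actions.

| Action $a$ | Row of $B$ | $A^0(a,j)$ |
|---|---|---|
| transfer $(e,i)$ | $v_{e,i}$ | $c_e(i)-5\,\mathrm{out}_e(\mathbf 1_j)$ |
| steer $k\in[n]$ | $\mathbf 1_k-\mathbf 1/n$ | $-4$ |
| idle | $0$ | $0$ |

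Its payoff matrix is

$$A=A^0-4nB.$$

Every row of $B$ sums to zero, and the steering actions make the game $(1/n)$-locally controllable. The intended strategy stores the automaton's state distribution in the learner's mixed strategy.

> **Algorithm 2: NestedWord$(w)$.** Steer the learner to the distribution $\alpha$ in bank $r$. Then repeatedly traverse the closed walk
> $$r\to h\to w_1\to r\to\cdots\to h\to w_{|w|}\to r\to h\to *\to r.$$
> To traverse an edge $e$, let $\mu$ be the distribution initially in its tail. Play transfer $(e,i)$ with probability $\mu_i$ until the tail is empty. In the last round, mix in the idle action so as not to overshoot.

**Theorem 2 (Undecidability for Gradient Descent).** *This game has $\mathrm{Stack}=0$. For every learner satisfying Definition 1:*

1. *if $\mathrm{val}(w)>0$, then $V_T\ge\dfrac{\mathrm{val}(w)}{3|w|+3}\,T-O(\kappa_T)$;*
2. *if the automaton is empty, then $V_T=O(\kappa_T)$.*

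*Consequently, manipulability of gradient descent is undecidable for locally controllable $553\times230$ games.*

We prove Theorem 2 in Appendix B. For intuition, draw two independent particles from the learner's strategy. The penalty $\mathrm{out}_e$ charges the optimizer whenever one particle crosses an edge while the other is away from that edge. As long as this does not happen, the second particle reads a word chosen by the first, so its expected reward is nonpositive when the automaton is empty. The zero-sum term $-4nB$ pays for the disturbances caused by projection.

The theorem also holds for optimistic gradient descent. That algorithm plays $\Pi(y_t+\eta_tu_{t-1})$, which is within $O(\eta_t)$ of $y_t$.

### 3.3 Mean-Based Learners

For a mean-based learner, we store the automaton in the scores. Such a learner may ignore score differences below $\gamma T$, and the optimizer could exploit this slack again at every letter. To stop the errors from accumulating, we halve the mass on every edge.

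Delete the reset edge and add a *source edge* whose only endpoint is $r$. There are now $6d+1$ transfers, and we write $e(a)$ for the edge of transfer $a$.

- For an ordinary edge $e=(b\to b')$ and $a=(e,i)$, let $\tilde v_a$ equal $-\mathbf 1_i$ in bank $b$ and $\frac12P_e(i,\cdot)$ in bank $b'$.
- For the single source transfer, let $\tilde v_a$ equal $\alpha$ in bank $r$.

All other blocks of $\tilde v_a$ vanish. Define

$$\Lambda(z)=\langle\beta,z_*\rangle-\sum_{b\ne *}\mathrm{mass}_b(z),\qquad K=208d .$$

Each learner action $k$ is associated with a linear form $\ell_k$ on $\mathbb R^{5d}$. There are $5d+8$ actions:

- a *null* action, with form $0$;
- a *sign* action for each coordinate $j$, with form $-z_j$;
- a *guard* $g_e$ for each of the seven edges, with form $-\mathrm{out}_e(z)$.

The optimizer has the following $11d+10$ actions.

| Action $a$ | $B(a,k)$ | $A(a,k)$ |
|---|---|---|
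| transfer | $\ell_k(\tilde v_a)$ | $\Lambda(\tilde v_a)$ if $k=g_{e(a)}$, otherwise $-K$ |
| steer $k'$ | $1$ if $k=k'$, otherwise $0$ | $-K$ |
| idle | $0$ | $0$ |

**Theorem 3 (Undecidability for Mean-Based Learners).** *This game has $\mathrm{Stack}=0$. For every learner satisfying Definition 2:*

1. *if $\mathrm{val}(w)>0$, then $V_T\ge2^{-3|w|-4}\,\mathrm{val}(w)\,T-O(\gamma T+1)$;*
2. *if the automaton is empty, then $V_T\le(K+2)(\gamma T+1)$.*

*Consequently, for each such learner, manipulability is undecidable for $516\times238$ games.*

The proof is in Appendix C. Here local controllability lets the optimizer select the appropriate guard at a total cost of $o(T)$.

## 4 Applications

The results of this section are proved in Appendix D.

### 4.1 The Control Problem for Mean-Based Learners

In the control problem of Deng et al. (2019), a *schedule* is a finite sequence of phases $(x_k,\tau_k,j_k)$. Scores start at zero and move with velocity $B^\top x_k$ for time $\tau_k>0$. The action $j_k$ must have maximal score throughout phase $k$. The *control value* is the supremum over schedules of

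$$\frac{\sum_k\tau_k(A^\top x_k)_{j_k}}{\sum_k\tau_k}.$$

**Theorem 4.** *For $516\times238$ games, it is undecidable whether the control value exceeds the Stackelberg value. Moreover, no computable function of the game bounds the number of phases needed to exceed the Stackelberg value when this is possible.*

### 4.2 Menus and Regret Inequalities

A learner's *menu* for $B$ is the set of limit points of $\frac1T\sum_tx_ty_t^\top$, taken over all optimizer strategies. Under a nondegeneracy condition, the menu of a no-swap-regret learner is an explicit polytope (Arunachaleswaran et al., 2024). The standard learners admit no comparable description.

**Theorem 5.** *Fix a learner satisfying Definition 1 or 2. No algorithm takes $B$ and returns a first-order formula over $(\mathbb R,+,\times,<)$, with rational coefficients, that defines its menu. This holds for the fixed sizes of Theorems 2 and 3.*

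In particular, no effectively constructed linear or semidefinite program describes these menus exactly. The same is true of the constraints obtained from polynomial potentials of computably bounded degree.

### 4.3 Limits of Approximation

The exponential dependence on $n$ in Theorem 1 cannot be replaced by a polynomial one unless $\mathrm P=\mathrm{NP}$.

**Theorem 6.** *Consider the setting of Theorem 1, with $L$ and $1/\rho$ polynomially bounded in the input length. Approximating $V$ is NP-hard at inverse-polynomial additive accuracy and PSPACE-hard at inverse-exponential additive accuracy. Moreover, no positive computable function of the game bounds $V-\mathrm{Stack}$ from below on all manipulable games.*

## Appendix A: Analysis for NestedPlan

We first compare many small steps with one large step. Estimates of this kind go back to Crandall and Liggett (1971).

**Lemma 1.** *Suppose that $N$ rounds of gradient descent take $y$ to $y'$, with average payoff vector $\bar u$. Let $\theta=N\eta$ and $z'=\Pi(z+\theta\bar u)$, where $z\in\Delta(n)$. Then*

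$$\|y'-z'\|^2\le\|y-z\|^2+2L^2\theta^2 .$$

*Proof.* If $q'=\Pi(q+v)$ and $p\in\Delta(n)$, optimality of the projection gives

$$\|q'-p\|^2\le\|q-p\|^2+2\langle v,q'-p\rangle .$$

Apply this to each small step with $p=z'$. Every iterate is within $L\theta$ of $y$, so summing gives

$$\|y'-z'\|^2\le\|y-z'\|^2+2\theta\langle\bar u,y-z'\rangle+2L^2\theta^2 .$$

Applying it to the large step with $p=y$ gives

$$\|z'-y\|^2\le\|z-y\|^2+2\theta\langle\bar u,z'-y\rangle .$$

Adding the two inequalities proves the lemma. ∎

**Proof of Theorem 1.** Fix $k$, and put $\theta=k^{-3/4}$, $N=\lfloor\theta/\eta\rfloor$ and $\theta'=N\eta$. As $T\to\infty$, we have $\theta'\to\theta$ and $N=o(T)$. The value of a plan is continuous in its step size, uniformly over plans.

Split any $kN$ consecutive rounds into $k$ blocks of length $N$. The starting state and the block averages of the optimizer's strategies define a $(k,\theta')$-plan. By Lemma 1, every iterate in block $j$ is within

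$$L\theta'(\sqrt{2k}+1)\le3L\theta'\sqrt k$$

of $z_{j-1}$. The average payoff over these rounds therefore differs from the plan's value by at most $3L^2\theta'\sqrt k$. Partitioning the horizon gives

$$\limsup_T V_T/T\le F(k,\theta)+3L^2k^{-1/4}.$$

In NestedPlan, the ratio of steering rounds to other rounds is at most $\sqrt2/(\rho k\theta)+o(1)$. Payoffs lie in $[-L,L]$, so with an optimal plan its average payoff is at least

$$F(k,\theta)-3L^2k^{-1/4}-3(L/\rho)k^{-1/4}-o(1).$$

These bounds hold for every $k$, and $F$ depends on neither $y_1$ nor $\eta$. This proves every claim except the running time.

For the algorithm, take $k$ to be the smallest fourth power with $\epsilon_k\le\epsilon/2$, and let $\delta=\epsilon/(6Lk)$. Choose a rational $\delta$-net of $\Delta(n)$, and cover the radius-$L$ ball by cubes of diameter at most $\delta$.

Consider the following dynamic program of length $k$. At a net point $q$, choose a cube $C$ that meets $B^\top\Delta(m)$, and receive

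$$\max\{x^\top Aq:\ x\in\Delta(m),\ B^\top x\in C\},$$

which is the value of a linear program. Then move to the net point nearest to $\Pi(q+\theta u_C)$, where $u_C$ is the center of $C$.

Projection is nonexpansive. Hence a plan and a net trajectory that start within $\delta$ of each other and use the same cubes remain within $3k\delta$. The optimal average reward of the dynamic program is therefore within $3Lk\delta=\epsilon/2$ of $F(k,\theta)$. Both grids have size $(nL/(\rho\epsilon))^{O(n)}$. ∎

## Appendix B: NestedWord and Proofs for Theorem 2

We use one summation bound twice. If all the numbers $\phi_t$ lie in an interval of length $D$, then summation by parts and monotonicity of the step sizes give

$$\sum_{t\le T}\frac{\phi_t-\phi_{t+1}}{\eta_t}\le\frac D{\eta_T}.\tag{1}$$

### B.1 The Stackelberg Value

Idling earns $0$, so $\mathrm{Stack}\ge0$. For the converse, let $j$ be a best response to $x$, and put $u=B^\top x$ and $\lambda=u_j$. The entries of $u$ sum to zero, so $\lambda\ge0$ and $\|u\|_1\le2n\lambda$.

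Let $f_e$ be the weight that $x$ places on transfers along $e$, and let $s$ be its weight on steering. Let $\delta_b$ be the net inflow to bank $b$ under $f$. Steering rows have $\ell_1$ norm at most $2$, so $|\delta_b|\le2n\lambda+2s$.

Let $f^{\rm out}$ be the total weight of the edges not incident to the bank of $j$. We claim that

$$f_{*\to r}\le f^{\rm out}+2n\lambda+2s.$$

There are three cases.

- If $j$ lies in neither $*$ nor $r$, the reset edge itself is counted in $f^{\rm out}$.
- If $j$ lies in $*$, use $f_{*\to r}\le f_{r\to h}+\delta_r$.
- If $j$ lies in $r$, use $f_{*\to r}=f_{h\to *}-\delta_*$.

The optimizer's payoff is at most $f_{*\to r}-5f^{\rm out}-4s-4n\lambda$, which is nonpositive by the claim. Thus $\mathrm{Stack}=0$.

### B.2 Nonempty Automata

Run NestedWord$(w)$, where $\mathrm{val}(w)>0$. While an edge $e$ is traversed, the state consists of $(1-\tau)\mu$ in its tail and $\tau\mu P_e$ in its head, with $\tau$ increasing from $0$ to $1$. Thus $\mathrm{out}_e(y_t)=0$ and projection has no effect. Each lap ends where it began.

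Since projection also has no effect during the initial steering, every round satisfies

$$2\eta_t\langle u_t,y_t\rangle\le\|y_{t+1}\|^2-\|y_t\|^2 .$$

By (1), the term $-4nB$ contributes at least $-2n/\eta_T$ in total.

A lap has $3|w|+3$ edges, and each takes at most $\lceil1/\eta_T\rceil$ rounds. The initial steering and the last incomplete lap therefore occupy $O(\kappa_T)$ rounds. There are at most $\sum_t\eta_t$ complete laps.

The reset edge comes last in each lap, and the step sizes are nonincreasing. It therefore takes at least as many rounds as any other edge of that lap. Each of its rounds except the last earns $\mathrm{val}(w)$ under $A^0$, and the remaining rounds of the lap earn at least $0$. Summing over laps proves part 1.

### B.3 A Potential for Empty Automata

Assume now that the automaton is empty. For an infinite path $p=(p_0,p_1,\dots)$ in the bank graph, define $G(p)\in[-1,1]^d$ as follows. If $p$ first visits $*$ at index $k$, let

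$$G(p)=P_{p_0\to p_1}\cdots P_{p_{k-1}\to p_k}\,\beta .$$

If $p$ never visits $*$, let $G(p)=0$.

Write $p^+=(p_1,p_2,\dots)$, and let $e$ be the first edge of $p$. Then, coordinatewise,

$$c_e+P_eG(p^+)\le G(p).\tag{2}$$

If $e$ is not the reset edge, this is an equality. For the reset edge, $G(p)=c_e=\beta$, and every coordinate of $P_eG(p^+)$ equals $\alpha G(p^+)$. This number is either $0$ or the value of a word, so it is nonpositive.

Define $\varphi_p\in[-1,1]^{5d}$ bank by bank:

$$(\varphi_p)_b=\begin{cases}G(p)&\text{if }b=p_0,\\ G(p^+)&\text{if }b=p_1,\\ G(bp)&\text{if }b\to p_0\text{ is an edge},\\ -\mathbf 1&\text{otherwise.}\end{cases}$$

Here $bp$ denotes $p$ with $b$ prepended. The cases are disjoint, because the graph has no loops and no pairs of opposite edges. For $y\in\Delta(n)$, put

$$W_b(y)=\sup_{p:\,p_0=b}\langle\varphi_p,y\rangle,\qquad \Psi(y)=\sum_b\mathrm{mass}_b(y)\,W_b(y).$$

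Both functions take values in $[-1,1]$.

**Lemma 2.** *Let $e=(b\to b')$.*

*(a) For every $y\in\Delta(n)$, we have $W_{b'}(y)-W_b(y)\le2\,\mathrm{out}_e(y)$.*

*(b) For every $i$ and $p$, the quantity $c_e(i)+\langle\varphi_p,v_{e,i}\rangle$ is at most $0$ if $p_0\in\{b,b'\}$, and at most $3$ otherwise.*

*Proof.* (a) Let $q$ be a path starting at $b'$. The vectors $\varphi_q$ and $\varphi_{bq}$ both equal $G(bq)$ on bank $b$ and $G(q)$ on bank $b'$. Elsewhere their entries differ by at most $2$. Take the supremum over $q$.

(b) The quantity is coordinate $i$ of $c_e+P_e(\varphi_p)_{b'}-(\varphi_p)_b$, so it is always at most $3$. If $p_0=b'$, apply (2) to $bp$. If $p_0=b$ and $p_1=b'$, apply (2) to $p$.

The remaining case is $p_0=b$ and $p_1\ne b'$. Only $h$ has more than one outgoing edge, so $b=h$ and $b'\in\{0,1,*\}$. Then $c_e=0$ and $(\varphi_p)_{b'}=-\mathbf 1$, so the quantity is nonpositive. ∎

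The next lemma shows that the optimizer's gain from a disturbance is at most linear in its size.

**Lemma 3.** *Suppose $y,y'\in\Delta(n)$ and $y'=y+\sum_{e,i}f_{e,i}v_{e,i}+\xi$, with $f\ge0$. Write $f_e=\sum_if_{e,i}$. Then*

$$\sum_{e,i}f_{e,i}c_e(i)\le\Psi(y)-\Psi(y')+\sum_ef_e\big(3\,\mathrm{out}_e(y)+2\,\mathrm{out}_e(y')\big)+2\|\xi\|_1 .$$

*Proof.* We have

$$\Psi(y')-\Psi(y)=\sum_b\mathrm{mass}_b(y'-y)\,W_b(y')+\sum_b\mathrm{mass}_b(y)\big(W_b(y')-W_b(y)\big).$$

The transfers move mass $f_e$ from the tail of each edge $e$ to its head. By Lemma 2(a), the first sum is at most $2\sum_ef_e\,\mathrm{out}_e(y')+\|\xi\|_1$.

For the second sum, Lemma 2(b) gives

$$W_b(y')-W_b(y)\le\sup_{p:\,p_0=b}\langle\varphi_p,y'-y\rangle\le-\sum_{e,i}f_{e,i}c_e(i)+3\sum_{e\not\ni b}f_e+\|\xi\|_1 .$$

Averaging with weights $\mathrm{mass}_b(y)$ turns the middle term into $3\sum_ef_e\,\mathrm{out}_e(y)$. Adding the two bounds proves the lemma. ∎

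### B.4 Projection as a Disturbance

Consider one round, and omit time indices. Let $u=B^\top x$, $y'=\Pi(y+\eta u)$ and $\zeta=y'-y-\eta u$.

Projection onto the simplex has the form $y'_j=\max\{y_j+\eta u_j-\lambda,0\}$. Since the entries of $y+\eta u$ sum to $1$, we have $\lambda\ge0$ and $\sum_j\zeta_j=0$. Also $\zeta_j\ge-\lambda$, with equality whenever $y'_j>0$. It follows that $\|\zeta\|_1\le2n\lambda$ and

$$\lambda=-\langle\zeta,y'\rangle=\langle y-y',y'\rangle+\eta\langle u,y'\rangle\le\frac{\|y\|^2-\|y'\|^2}2+\eta\,x^\top By+O(\eta^2).\tag{3}$$

Let $s$ be the steering weight of $x$. Apply Lemma 3 with $f_{e,i}=\eta\,x(e,i)$, taking $\xi$ to be the steering displacement plus $\zeta$. Then $\|\xi\|_1\le2\eta s+2n\lambda$. Since $\mathrm{out}_e(y')\le\mathrm{out}_e(y)+O(\eta)$, the lemma gives

$$\eta\,x^\top A^0y\le\Psi(y)-\Psi(y')+4n\lambda+O(\eta^2).$$

Let $\Phi(y)=\Psi(y)+2n\|y\|^2$. Substituting (3) yields

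$$x^\top Ay\le\frac{\Phi(y)-\Phi(y')}{\eta}+O(\eta).$$

The function $\Phi$ is bounded, so summing with (1) gives $V_T=O(\kappa_T)$. This proves part 2.

The game is computable from the automaton, and the learner is manipulable exactly when the automaton is nonempty. Proposition 2 completes the proof of Theorem 2. ∎

## Appendix C: Mean-Based Learners and Proofs for Theorem 3

We use three facts that follow directly from the construction. All entries of $B$ lie in $[-1,1]$. Every transfer has $B(a,g_{e(a)})=0$. Finally, $\Lambda(\tilde v_a)$ equals $-1$ for the source, $1+\beta_i/2$ for $a=(h\to *,i)$, and $1/2$ for all other transfers.

### C.1 The Stackelberg Value

Idling earns $0$. A positive payoff is possible only if the learner responds with the guard of an ordinary edge $e=(b\to b')$.

Suppose that $g_e$ is a best response to $x$. Let $E$ be the weight of all non-idle actions other than transfers along $e$. The guard earns at most $E$, while the sign action for coordinate $(b,i)$ earns at least $x(e,i)-E$. Hence $x(e,i)\le2E$ for every $i$. The optimizer therefore earns at most $3dE-KE\le0$, and $\mathrm{Stack}=0$.

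### C.2 Nonempty Automata

Let $\mathrm{val}(w)>0$, and let $z$ be the cumulative weighted sum of the vectors $\tilde v_a$ played. In phase 1, play the source with total weight $T/4$. Then use one phase for each of the $3|w|+2$ edges of the path

$$r\to h\to w_1\to r\to\cdots\to r\to h\to *,$$

transferring the entire contents of the tail. Fractional rounds are completed with the idle action.

Before phase $k$, steer its guard until the total steering weight that guard has received is $2k\gamma T$. Mass halves on every edge, so the phases and the steering take at most $3T/4+O(\gamma T+1)$ rounds. Idle afterward.

Throughout phase $k$, the vector $z$ is nonnegative and supported on the endpoints of the current edge. The guard of that edge has score $2k\gamma T$, and every other score is at most $2(k-1)\gamma T$. By (MB), the guard is played with probability at least $1-(5d+8)\gamma$.

The total payoff is thus at least $\Lambda(z)-O(\gamma T+1)$, evaluated at the final $z$. That vector is supported on bank $*$ and satisfies $\Lambda(z)=2^{-3|w|-2}\,\mathrm{val}(w)\,T/4$. This proves part 1.

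### C.3 Runs with Persistent Errors

For $\epsilon\ge0$, an *$\epsilon$-run* is a finite sequence of vectors in $\mathbb R^{5d}$, starting at $0$, in which each step adds a nonnegative multiple of some $\tilde v_a$. It must satisfy two conditions:

1. at all times, the negative part of each bank has $\ell_1$ norm at most $\epsilon$;
2. before a step along $e$, every bank not incident to $e$ has mass at most $\epsilon$.

**Lemma 4.** *If the automaton is empty, every $\epsilon$-run ends with $\Lambda(z)\le26\epsilon$.*

*Proof.* Let $\mathcal C$ be the convex cone generated by the vectors $\alpha P_{w_1}\cdots P_{w_{|w|}}$, and let $D(\cdot)$ denote $\ell_1$ distance to $\mathcal C$. The cone contains $\alpha$ and is preserved by each $P_e$. Stochastic matrices are nonexpansive in $\ell_1$, and the automaton is empty, so for all $\mu\in\mathbb R^d$ and $\tau\ge0$,

$$D(\mu P_e)\le D(\mu),\qquad D(\mu+\tau\alpha)\le D(\mu),\qquad\langle\beta,\mu\rangle\le D(\mu).$$

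Call a bank *heavy* if its mass exceeds $\epsilon$, and *light* otherwise. A light bank has mass in $[-\epsilon,\epsilon]$ and $\ell_1$ norm at most $3\epsilon$. Immediately before and after a step, every heavy bank is an endpoint of that step's edge.

Call a time *simple* if at most one bank is heavy, and label it by that bank or by $\varnothing$. Time $0$ is simple, with label $\varnothing$. Two distinct banks determine at most one edge, so all steps between consecutive simple times use the same edge. An *arrival* at a bank $b'$ is a simple time labelled $b'$ whose preceding simple time has a different label.

**Claim.** *At every arrival at $b'$, we have $D(z_{b'})\le21\epsilon$.*

We argue by induction over arrivals. Suppose first that the preceding label is $\varnothing$. The intervening steps then use a single edge into $b'$. If this is the source, $D(z_{b'})\le3\epsilon$. Otherwise its tail is light at both times, so at most $2\epsilon$ mass was transferred, and $\|z_{b'}\|_1\le4\epsilon$.

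Now suppose that the preceding label is a bank $b$. Let $s$ be the latest arrival at $b$, and let $s'$ be the present time. Every simple time in $[s,s')$ has label $b$, so every step between $s$ and $s'$ uses an edge incident to $b$. Since $b'$ gained mass, $e=(b\to b')$ is an edge. Let $f\in\mathbb R^d_{\ge0}$ record the amounts transferred along $e$ in this period.

The bank $b$ has at most three other neighbors. Each is light at both $s$ and $s'$, and is touched by only one edge incident to $b$. Its mass changes by at most $2\epsilon$, so the total amount transferred along that edge is at most $4\epsilon$. Allowing for source steps, we obtain

$$\|z_b(s')-z_b(s)-\tau\alpha+f\|_1\le12\epsilon\quad\text{for some }\tau\ge0.$$

Since $b$ is light at $s'$, the induction hypothesis gives $D(f)\le D(z_b(s))+15\epsilon\le36\epsilon$. Finally, $z_{b'}(s')=z_{b'}(s)+\frac12fP_e$, and $b'$ is light at $s$. Thus $D(z_{b'}(s'))\le3\epsilon+18\epsilon$, which proves the claim.

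If $*$ is light at the end of the run, then $\Lambda(z)\le3\epsilon+4\epsilon$.

Otherwise the last step uses $h\to *$, the only edge incident to $*$. Extend the run by transferring all positive coordinates of $z_h$ along this edge. The result is still an $\epsilon$-run, and $\Lambda$ has not decreased. The final time is now simple, with label $*$.

Since the latest arrival at $*$, only the edge $h\to *$ has been used, and $h$ is light at both ends of this period. Hence $z_*$ has changed by at most $\epsilon$ in $\ell_1$, and the claim gives $\langle\beta,z_*\rangle\le22\epsilon$. The other four banks each have mass at least $-\epsilon$, so $\Lambda(z)\le26\epsilon$. ∎

### C.4 Empty Automata

Take any play satisfying (MB) and (NR). The following argument also allows $\gamma=0$. For a transfer $a$, call $f_{t,a}=x_t(a)\,y_t(g_{e(a)})$ its *matched weight*, and let

$$E=\sum_t\Big(1-x_t(\mathrm{idle})-\sum_af_{t,a}\Big),\qquad \Gamma=E+\gamma T+1 .$$

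The optimizer's total payoff is exactly $\sum_{t,a}f_{t,a}\Lambda(\tilde v_a)-KE$.

Call $(t,a)$ *clean* if $U_{t-1}(g_{e(a)})\ge\max_kU_{t-1}(k)-\gamma T$. By (MB), the pairs that are not clean have total matched weight at most $\gamma T$. Starting from $z=0$, add $f_{t,a}\tilde v_a$ for each clean pair, in order of rounds and in any order within a round. We show that this is an $8d\Gamma$-run.

At every stage of round $t$, and for every learner action $k$,

$$|U_{t-1}(k)-\ell_k(z)|\le\Gamma .\tag{4}$$

Indeed, the non-idle weight omitted from the run is at most $E+\gamma T$, and the current round has weight at most $1$.

Matched transfers and idling pay the learner zero, so its cumulative payoff is always at most $E$. By (NR), all scores are at most $E+\gamma T$. Applying (4) to the sign actions gives $z_j\ge-2\Gamma$ for every coordinate $j$. The negative part of each bank therefore has norm at most $2d\Gamma$, which gives the first condition.

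The null action always has nonnegative score. At a clean step along $e$, we thus have $U_{t-1}(g_e)\ge-\gamma T$, and (4) gives $\mathrm{out}_e(z)\le2\Gamma$. At most four banks are not incident to $e$, so each has mass at most $2\Gamma+3\cdot2d\Gamma\le8d\Gamma$. This gives the second condition.

By Lemma 4, the total payoff is at most

$$26\cdot8d\,\Gamma+\tfrac32\gamma T-KE=K(\gamma T+1)+\tfrac32\gamma T .$$

This proves part 2, and Proposition 2 completes the proof of Theorem 3. ∎

## Appendix D: Omitted Proofs for Section 4

**Proof of Theorem 4.** Use the game of Section 3.3. If $\mathrm{val}(w)>0$, take the phases of Appendix C.2 without steering. The current guard has score $0$ and all scores are nonpositive, so these phases form a valid schedule. Its payoff is positive.

Suppose that the automaton is empty, and take any schedule. In each phase, the maximal score changes by exactly the learner's payoff. The maximal score therefore always equals the learner's cumulative payoff.

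Cut the phases into pieces of duration at most $1$, and complete each piece to a round by adding idle weight. The resulting play satisfies (MB) and (NR) with $\gamma=0$. By Appendix C.4, its total payoff is at most $K$. This remains true after multiplying all durations by any positive constant, so the total payoff is nonpositive.

Thus the control value exceeds $\mathrm{Stack}=0$ exactly when the automaton is nonempty.

For a fixed sequence $j_1,\dots,j_N$, the existence of a schedule that beats $\mathrm{Stack}$ is a linear programming question in the variables $\tau_kx_k$. A computable bound on $N$ would therefore make the problem decidable. ∎

**Proof of Theorem 5.** By compactness, the learner is manipulable exactly when some $\phi$ in its menu satisfies $\langle A,\phi\rangle>\mathrm{Stack}$. Given a defining formula for the menu, Tarski's decision procedure for the real field would decide this sentence. That contradicts Theorem 2 or Theorem 3. ∎

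**Proof of Theorem 6.** We use the random-clause idea of Papadimitriou and Tsitsiklis (1987). Given $q$ complete deterministic automata over $\{0,1\}$, take their disjoint union, with $\alpha$ uniform on their initial states. Set $\beta=1/(2q)$ on accepting states and $\beta=-1$ elsewhere. A word has value $1/(2q)$ if all $q$ automata accept it, and negative value otherwise.

The construction of Section 3.2 takes polynomial time, and it has polynomially bounded $L$ and $1/\rho$. If no word is accepted by all the automata, then $V=0$. If $w$ is accepted by all of them, then

$$V\ge\frac1{6q(|w|+1)}.$$

For a 3SAT formula on $N$ variables, use one automaton per clause, accepting the length-$N$ assignments that satisfy it. This gives NP-hardness at inverse-polynomial accuracy.

For general deterministic automata, intersection nonemptiness is PSPACE-complete (Kozen, 1977), and a shortest common word is shorter than the product of their sizes. This gives PSPACE-hardness at inverse-exponential accuracy.

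Finally, suppose there were a positive computable lower bound on $V-\mathrm{Stack}$ for manipulable games. Running the algorithm of Theorem 1 with accuracy below one third of that bound would decide manipulability, contradicting Theorem 2. ∎
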